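# Sure Joint Screening under Feedback in Generalized Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Yang and Li (2020) gave a sure screening theorem for generalized varying-coefficient models with independent observations. We allow the covariates to depend on past data in an arbitrary, unknown way. We assume sub-exponential martingale errors, Hölder coefficients of order above 1/2, a regular link, a bound on the covariates, and a sparse eigenvalue condition on the realized design. Suppose that at most $q$ of the $p$ coefficient functions are nonzero, each with norm at least $\rho$, and let $\lambda$ be the univariate estimation rate. A polynomial-time algorithm screens surely with $O(q)$ variables when $\rho^2\ge C(q\lambda^2+\log p/n)$. Weaker signals can be retained with longer lists. If the eigenvalue condition holds on each of a fixed, sufficiently large number of batches, an exhaustive procedure needs only $\prod_{k\ge0}\max\{1,q(\lambda/\rho)^{2k}\}$ variables, up to logarithms. Here $\rho^2$ must dominate a remainder, which vanishes for the identity link and polynomial $p$. For the identity link, under stated growth conditions, we prove that this list size is minimax optimal up to logarithms over designs with feedback.

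*Key words and phrases:* Adaptively collected data, generalized varying-coefficient models, minimax lower bound, variable screening.

## 1. Introduction

Feature screening reduces $p$ predictors to a list of at most $m$ that should contain every active one (Fan and Lv (2008)). For varying-coefficient models, marginal methods were developed by Fan, Ma and Dai (2014) and Liu, Li and Wu (2014). They can miss predictors that are only jointly relevant. Cheng, Honda and Zhang (2016) therefore studied forward selection, which Honda and Lin (2021) extended to generalized varying-coefficient models (GVCMs). Li, Ke and Zhang (2015) took a penalized approach.

Building on Xu and Chen (2014), Yang, Yang and Li (2020) proposed maximizing the joint quasi-likelihood of a GVCM over models of size $m$. Their Theorem 2 asserts sure screening when the squared minimal signal $\rho^2$ exceeds $m^2\log p/n$ by a power of $n$. It assumes independent observations, and it concerns the global maximizer rather than the output of their algorithm. Its signal requirement also increases with $m$, although a longer list should make screening easier.

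Independence fails when the predictors include lagged responses, or when exposures are assigned in light of earlier outcomes. Yousuf (2018), Ing (2020), and Shen, Zhang and Zhou (2026) study screening or selection with dependent data under conditions on the covariate process. Zhu (2026) treats continuous-time regression and proves a lower bound in which the list size enters logarithmically. Under unrestricted feedback, Khamaru et al. (2021) showed that the design-normalized squared error for one coefficient can be inflated by the dimension; see also Lattimore (2023) and Lin et al. (2023). To our knowledge, no earlier work determines how long a screening list must be when there is feedback but the realized design is well conditioned.

This paper makes three contributions, under Conditions (C1)–(C5) below. Let $q$ bound the number of active predictors, and let $\lambda$ be the univariate estimation rate.

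(a) We give a polynomial-time algorithm that screens surely with $O(q)$ variables when $\rho^2\ge C(q\lambda^2+\log p/n)$.

(b) Suppose the design is well conditioned on each of $K$ batches, $q(\lambda/\rho)^{2K}$ is small, and $\rho^2$ dominates an explicit remainder. We show that, up to logarithms, it suffices to keep
$$\Psi=\prod_{k\ge0}\max(1,q\delta^k),\qquad \delta=\lambda^2/\rho^2,\tag{1.1}$$
variables. The procedure uses exhaustive search.

(c) For the identity link, under growth conditions, we show that every procedure with a list shorter than $\Psi$ by a power of $\log n$ fails for some design with feedback.

Parts (b) and (c) are the main results. Where both apply, a list of size $q^{(k+1)/2}$ has the signal threshold $\rho^2=q^{1/k}\lambda^2$, up to logarithms.

Section 2 presents the procedures and theorems, and Section 3 concludes. All proofs are in the Appendix.

## 2. Screening Procedures for GVCMs with Feedback

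We observe $(U_i,\mathbf x_i,Y_i)\in[0,1]\times\mathbb R^p\times\mathbb R$ for $i=1,\dots,n$. Let $\mathcal G_i$ be generated by the first $i-1$ observations and $(U_i,\mathbf x_i)$. With a known inverse link $\mu$, the model is
$$Y_i=\mu\{\mathbf x_i^T\alpha^*(U_i)\}+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathcal G_i)=0.\tag{2.1}$$
The law of $(U_i,\mathbf x_i)$ given the past is an unknown nuisance parameter. No variance function is specified.

Fix $\upsilon>1/2$ and put $l=\lceil\upsilon\rceil-1$. Let $\mathcal F$ consist of the functions whose derivatives of orders $0,\dots,l$ are bounded by $H$, and whose $l$th derivative is $(\upsilon-l)$-Hölder with constant $H$. Write $s(\alpha)=\{j:\alpha_j\ne0\}$, $s^*=s(\alpha^*)$, and
$$\Theta=\{\alpha\in\mathcal F^p:\ |s(\alpha)|\le q,\ \ \|\alpha_j\|_{L_2[0,1]}\ge\rho\text{ for }j\in s(\alpha)\}.$$

Set $d=\lceil n^{1/(2\upsilon+1)}\rceil$ and $\lambda^2=d/n$, so that $\lambda\asymp d^{-\upsilon}$. Divide $[0,1]$ into equal bins $I_1,\dots,I_d$. Let $\psi(u)$ be the orthonormal, binwise Legendre basis of the piecewise polynomials of degree $l$, and put $\mathbf z_i=\mathbf x_i\otimes\psi(U_i)$.

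For $f\in\mathcal F$, let $\bar f$ be its Taylor polynomial at the left end of each bin, with coefficients rounded toward zero to multiples of $1/n$. Let $\beta(\alpha)$ collect the basis coefficients of $\bar\alpha_1,\dots,\bar\alpha_p$. For a coefficient vector $\beta$, we write $\beta_j$ for the block of variable $j$. The vectors $\beta_F$ and $\beta_{[b]}$ keep the coordinates of the variables in $F$ and of bin $b$, respectively, and are zero elsewhere.

### 2.1. The screening procedures

**Procedure A.** For $c_0>1$, define the blockwise firm threshold (Gao and Bruce (1997))
$$\mathcal T_\tau(y)_j=y_j\min\{1,c_0(1-\tau/\|y_j\|)_+\}.$$

Step 1. Set $\beta^{(0)}=0$, $\tau_\infty=A_0(\lambda^2+\log p/n)^{1/2}$, and $\tau_t=\max(c_1^t,\tau_\infty)$.

Step 2. For $\lceil A_1\log n\rceil$ iterations, compute
$$\beta^{(t+1)}=\mathcal T_{\tau_t}\Big[\beta^{(t)}+\frac1{un}\sum_i\mathbf z_i\{Y_i-\mu(\mathbf z_i^T\beta^{(t)})\}\Big].$$
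Return the set $\hat s_A$ of nonzero blocks of the last iterate. The total cost is $O(np\log n)$.

The second procedure splits the sample into $K$ prespecified consecutive batches. Let $Z_{kb}$ have the rows $\mathbf z_i^T$ from batch $k$ with $U_i\in I_b$, in time order. Let $Q_{kb}(S)$ be the Moore–Penrose inverse of $Z_{kb}$ after the columns of variables outside $S$ are set to zero.

Put $\upsilon'=\min(\upsilon,1)$. For $u\in I_b$, let $\chi(u)$ have the entries $2^{-h(\upsilon'-1/2)/2}1\{u\in D\}$, indexed by $h\ge0$ and the $2^h$ equal subintervals $D$ of $I_b$. Finally, define
$$\pi=(\log p-\log^2n)_+,\qquad \omega=\frac{q\pi}{n}+B_n^2q^3\lambda^4(1+\pi)^2\,1\{\mu\text{ is not affine}\},\tag{2.2}$$
where $B_n$ bounds the covariates. Below, $c_\mu$ is a lower bound for $\mu'$.

**Procedure B.**

Step 1. Set $S_0=\emptyset$ and $r_0=q$. Take a finite $\mathcal A_0\subset\Theta$ such that each element of $\Theta$ is within $1/(nqB_n)$, in sup norm, of a member with the same support. Such a set exists by the Arzelà–Ascoli theorem.

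Step 2. For $k=1,\dots,K$, perform Steps 2a–2c on batch $k$.

Step 2a (weights). If $k=1$, set $W_b=c_\mu I$, $\tilde Z_b=W_bZ_{1b}$, and $\Phi_b=0$. Otherwise, let $W_b$ be diagonal with entries $\mu'\{\mathbf x_i^T\alpha^{(k-1)}(U_i)\}$, and set
$$P_b=W_bZ_{kb}Q_{k-1,b}(S_{k-1}),\qquad \tilde Z_b=W_bZ_{kb}-P_bZ_{k-1,b},$$
$$\Phi_b=\big[P_bG_{k-1,b},\ \ r_{k-2}^{1/2}P_b,\ \ W_bE_b\big].$$
Here row $i$ of $E_b$ concatenates $\lambda r_{h-1}^{1/2}\mathbf x_{i,S_h}\otimes\chi(U_i)$ over $1\le h<k$.

Let $V_b$ be the lower triangular matrix with $V_b+V_b^T=\Phi_b\Phi_b^T$, and put
$$G_{kb}=W_b^{-1}\big[(V_bV_b^T)^{1/4},\ (\Phi_b\Phi_b^T)^{1/2}\big].$$
Let $\mathcal W_b(F)$ be the set of vectors $(I+V_b/\tau)^{-1}\tilde Z_b\Delta_F$. Here $\tau$ ranges over the powers of two in $[1,n^2]$, and $\Delta=\beta(\alpha)-\beta(\alpha')$ with $\alpha,\alpha'\in\mathcal A_0$.

Step 2b (testing). Let $\mathbf Y_b$ and $\mu_b(\alpha)$ be the responses and fitted means in bin $b$. Let $\mathcal A_k$ consist of those $\alpha\in\mathcal A_{k-1}$ such that, for every $F$ with $|F|\le2r_{k-1}$,
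$$\sum_{b=1}^d\Big[\max_{w\in\mathcal W_b(F)}\Big\{|w^T(\mathbf Y_b-\mu_b(\alpha))|-\frac{\|w\|^2}4\Big\}-r_{k-1}\log^5n\Big]_+\le q\pi\log^3n.\tag{2.3}$$

Step 2c (enlarging the list). Choose $\alpha^{(k)}\in\mathcal A_k$, and start from $S=S_{k-1}\cup s(\alpha^{(k)})$. While some $\alpha\in\mathcal A_k$ satisfies
$$\|\beta(\alpha)_{S^c}\|^2>L_k(r_{k-1}\lambda^2+\omega),\tag{2.4}$$
add $s(\alpha)$ to $S$. Call the result $S_k$, and set $r_k=\max_{\alpha\in\mathcal A_k}|s(\alpha)\setminus S_k|$. If $r_k=0$ or $k=K$, return $\hat s_B=S_k$.

Choices follow a fixed ordering of $\mathcal A_0$. If $\mathcal A_k$ is empty or $|S|$ ever exceeds $m$, the procedure returns $\emptyset$.

**Remark 1.** Procedure A adapts known continuation ideas (Wang, Liu and Zhang (2014); Ndaoud (2020)). In Procedure B, triangularity makes the weights predictable, as in the online decorrelation of Deshpande et al. (2018). The new point is that the weights need not remove the bias caused by feedback. They only confine it to an ellipsoid of small trace, which can conceal few predictors. The count of those predictors is related in spirit to the peeling argument of Kelner et al. (2023).

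### 2.2. Sure screening property

The quantities $1\le q\le m\le p$, $\rho$, and $B_n\ge1$ may depend on $n$. All other constants, including $K$, are fixed.

(C1) Each $\alpha_j^*$ belongs to $\mathcal F$.

(C2) $|s^*|\le q$, and $\|\alpha_j^*\|_{L_2[0,1]}\ge\rho$ for $j\in s^*$.

(C3) $\mu'$ is Lipschitz, and $0<c_\mu\le\mu'\le C_\mu$ on $\mathbb R$.

(C4) $E(e^{|\varepsilon_i|/\sigma}\mid\mathcal G_i)\le2$, $|X_{ij}|\le B_n$, and $B_n^2d(d+\log p)\le n$.

(C5) With probability tending to one, for every batch $k$ and every $\beta$ with at most $2m$ nonzero blocks,
$$C_1n\|\beta\|^2\le\sum_{i\in\text{batch }k}(\mathbf z_i^T\beta)^2\le C_2n\|\beta\|^2.$$

If the true linear predictor has a known bound, we may continue $\mu$ linearly beyond that bound. Condition (C3) then covers the logit, probit, and log links.

Condition (C5) corresponds to the Hessian condition of Yang, Yang and Li (2020), with piecewise polynomials in place of B-splines. For i.i.d. data and equal batches, Bernstein's inequality gives (C5) for every fixed $K$ under the following standard assumptions: the density of $U$ is bounded above and below; $\mathbf x$ given $U$ is uniformly sub-Gaussian, with $2m$-sparse second-moment eigenvalues bounded below; and $md\log(np)=o(n)$.

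**Theorem 1.** *Assume (2.1) and (C1)–(C5) with $K=1$. Take $u=C_2C_\mu$ and $\gamma=1-C_1c_\mu/u$, and choose $c_0>1$ and $c_1$ with $c_0\gamma<c_1<1$. For sufficiently large constants $A_0$, $A_1$, and $C$, suppose that $m\ge Cq$ and*
$$\rho^2\ge C\Big(q\lambda^2+\frac{\log p}n\Big).\tag{2.5}$$
*Then, with probability tending to one, $s^*\subset\hat s_A$ and $|\hat s_A|\le Cq$. Moreover, every active block of the last iterate has a larger norm than every inactive block.*

**Theorem 2.** *Assume (2.1) and (C1)–(C5). There are powers $L_1,\dots,L_K,L$ of $\log n$, with exponents depending only on $K$, such that the following holds. If*
$$Lq\delta^K\le1,\qquad \rho^2\ge L\omega,\qquad m\ge L\Psi,\tag{2.6}$$
*then $|\hat s_B|\le m$ and $\Pr(s^*\subset\hat s_B)\to1$.*

**Remark 2.** When $m\log p\ge d$, the signal requirement of Yang, Yang and Li (2020) implies (2.5). When $m\log p<d$, it need not, because their condition has no term for smoothness. Some such term is unavoidable: detecting even one function requires $\rho$ to be at least of order $n^{-2\upsilon/(4\upsilon+1)}$ (Ingster and Suslina (2003)). Our regularity conditions also differ in form from theirs, and include explicit tail and covariate bounds.

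### 2.3. Choice of m

Theorem 2 suggests taking $m$ slightly larger than $\Psi$. The next theorem shows that a substantially shorter list does not suffice.

**Theorem 3.** *Let $\mu$ be the identity, $B_n=1$, and $\sigma=2$, and take $K\ge2$ batches of equal size up to rounding. There are constants $C_1,C_2$ and a power $L$ of $\log n$, depending only on $K$ and $\upsilon$, such that the following holds. Suppose that*
$$\rho\le H/2,\quad q\delta^K\le1,\quad p\ge\Psi,\quad md\log p\le\frac n{\log n},\quad q\le m\le\frac\Psi L.$$
*For any sequence of rules with $|\hat s|\le m$, there is a sequence of laws satisfying (2.1) and (C1)–(C5) along which $\Pr(s^*\subset\hat s)\to0$.*

The rules may be randomized and may know every constant. As usual when the design law is a nuisance parameter, the least favorable covariate mechanism varies with $\alpha^*$.

To express the trade-off through exponents, define
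$$\nu^*(t)=\max_{k=1,2,\dots}\frac{2(k+1-t)}{k(k+1)}.$$

**Corollary 1.** *Consider the model class of Theorem 3. Let $q\asymp n^a$, $m\asymp q^t$, and $\rho^2=q^\nu\lambda^2$, where $a,\nu>0$, $t>1$, and $K\ge2t$. Let $p\ge n$ and $\log p=O(n^\kappa)$, with $at+\kappa<2\upsilon/(2\upsilon+1)$. Assume either that $p$ is polynomial in $n$, or that $a\{1-\nu^*(t)\}+\kappa\le1/(2\upsilon+1)$. Then sure screening with $m$ variables is possible if $\nu>\nu^*(t)$, and impossible if $\nu<\nu^*(t)$.*

The function $\nu^*$ is piecewise linear, with $\nu^*\{(k+1)/2\}=1/k$. Thus, lists of size $q^{3/2}$, $q^2$, and $q^{5/2}$ reduce the factor $q$ in (2.5) to $q^{1/2}$, $q^{1/3}$, and $q^{1/4}$, respectively. Theorem 3 with $K=2$ also shows that, under its growth conditions, the term $q\lambda^2$ in (2.5) is necessary up to logarithms when $m\asymp q$ and $q$ grows polynomially.

## 3. Conclusion

We have established sure joint screening for GVCMs without independence, stationarity, or mixing. For the identity link, (1.1) is the minimax list size up to logarithms on the common range of Theorems 2 and 3.

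Several questions remain open. Procedure B is exhaustive and uses $q$ and $\rho$, and we do not know whether its guarantee can be attained in polynomial time. We also do not know whether one well-conditioned batch would suffice. The lower bound relies on feedback, so it does not rule out weaker signal conditions for independent data.

## Appendix: Proofs

Let $\mathcal E$ be the event in (C5). Note that (C5) forces $m\le n$. We write $x\lesssim y$ if $x\le(\log n)^Cy$ for large $n$, with $C$ depending only on $K$. The norms $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms.

### A.1. Two lemmas

**Lemma 1.** *Let $f_j\in\mathcal F$ and $e_j=f_j-\bar f_j$.*

*(i) We have $\|e_j\|_\infty\le C\lambda$ and $\|\chi(u)\|\le C$. On each bin, $e_j(u)=\lambda\chi(u)^T\vartheta_j$ with $\|\vartheta_j\|\le C$.*

*(ii) On $\mathcal E$, if $|F|\le2m$, the sum of $\{\sum_{j\in F}X_{ij}e_j(U_i)\}^2$ over one batch and one bin is at most $C|F|$.*

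*Proof.* On a bin, Taylor's theorem gives $|e_j|\le C\lambda$ and $|e_j(u)-e_j(u')|\le C\lambda(d|u-u'|)^{\upsilon'}$. Telescoping the values at the left ends of the dyadic subintervals gives
$$e_j=\sum_{h\ge0}\sum_De_{jD}1_D,\qquad |e_{jD}|\le C\lambda2^{-h\upsilon'},$$
with $2^h$ intervals $D$ at level $h$. Both $\|\chi(u)\|^2$ and $\|\vartheta_j\|^2$ are then at most $C\sum_h2^{-h(\upsilon'-1/2)}$. This proves (i).

Applying (C5) to functions that are constant on one bin gives $\sum_i(\mathbf x_i^Ta)^2\le C_2\|a\|^2/\lambda^2$ on that bin, for $a$ supported on $F$. Hence level $h$ contributes a vector of squared norm at most $C|F|2^{h(1-2\upsilon')}$. Summing the norms proves (ii). ∎

**Lemma 2.** *Let $\Phi$ have at most $n$ rows, and let $V$ be lower triangular with $V+V^T=\Phi\Phi^T$. Put $w_\tau=(I+V/\tau)^{-1}v$.*

*(i) $\|V\|_*\lesssim\|\Phi\|_F^2$.*

*(ii) $w_\tau^Tv=\|w_\tau\|^2+\|\Phi^Tw_\tau\|^2/(2\tau)$.*

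*(iii) Suppose that $R\ge1$, $\|v\|^2\lesssim n^2$, and $\|w_\tau\|^2\lesssim\tau+R$ for all powers of two $\tau\in[1,n^2]$. Then $v=(VV^T)^{1/4}\theta+f$, with $\|\theta\|\lesssim1$ and $\|f\|^2\lesssim R$.*

*Proof.* Part (i) is the classical bound for triangular truncation. Bisect the row indices repeatedly. At each level, the off-diagonal blocks are $\Phi_I\Phi_{I'}^T$ for disjoint pairs of row sets $I,I'$. Each has nuclear norm at most $(\|\Phi_I\|_F^2+\|\Phi_{I'}\|_F^2)/2$. There are $O(\log n)$ levels, and the diagonal contributes $\|\Phi\|_F^2/2$.

Part (ii) follows from $v=w_\tau+Vw_\tau/\tau$.

For (iii), let $\Pi_\tau$ be the spectral projection of $(VV^T)^{1/2}$ on $[0,\tau]$. Since $\|\Pi_\tau V\|\le\tau$, we have $\|\Pi_\tau v\|\le2\|w_\tau\|$. Thus $\|\Pi_\tau v\|^2\lesssim\min(\tau,n^2)$ for every power of two $\tau\ge R$. Let $\tau_0$ be the smallest such power. Set $f=\Pi_{\tau_0}v$ and $\theta=(VV^T)^{-1/4}(v-f)$, with the inverse taken on the range. Summing over powers of two,
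$$\|\theta\|^2\le\sum_{\tau>\tau_0}2\|\Pi_\tau v\|^2/\tau\lesssim1.\qquad∎$$

### A.2. Proof of Theorem 1

Put $\xi=(un)^{-1}\sum_i\mathbf z_i\varepsilon_i$. For a unit vector $v$ supported on block $j$, the numbers $a_i=\mathbf z_i^Tv$ are $\mathcal G_i$-measurable and bounded by $CB_n\sqrt d$. Hence $\exp(\theta\sum a_i\varepsilon_i-C\theta^2\sum a_i^2)$ is a supermartingale for $0\le\theta\le c/(B_n\sqrt d)$. On $\mathcal E$, we have $\sum a_i^2\le C_2n$.

For $d\le x\le d+\log p$, (C4) permits $\theta=c\sqrt{x/n}$. A union bound over a $1/2$-net of size $5^{(l+1)d}$ gives
$$\Pr(\|\xi_j\|>C\sqrt{x/n},\ \mathcal E)\le e^{-2x}.$$
Use $x=d+\log p$ for all $j$, and $x=d$ for $j\in s^*$. For large $A_0$, with probability tending to one,
$$\max_j\|\xi_j\|\le\tau_\infty/2,\qquad\|\xi_{s^*}\|\le C\sqrt q\lambda.$$
We work on the intersection of this event with $\mathcal E$.

Let $\beta^*=\beta(\alpha^*)$ and $\Delta_t=\beta^{(t)}-\beta^*$. Write the argument of the threshold as $\beta^*+\xi+e$. Suppose that $F$ contains the support of $\Delta_t$ and $|F|\le2m$. The mean value theorem, (C3), (C5), and Lemma 1(ii) give
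$$\|e_F\|\le\gamma\|\Delta_t\|+C\sqrt q\lambda.\tag{A.1}$$
For large $A_0$, the last term is at most $\sqrt q\tau_\infty$.

We claim that $\|\Delta_t\|\le D\sqrt q\tau_t$, and that $\beta^{(t)}$ has at most $D'q$ nonzero inactive blocks. Here $D$ is a large integer and $D'=4(D+1)^2$. Take $m\ge(D'+1)q$. The claim holds at $t=0$.

Assume it at $t$. An inactive block that survives thresholding has $\|e_j\|>\tau_t/2$. If there were $D'q+1$ such blocks, adjoining them to $s^*$ and the current support would give a set $F$ of size at most $2m$ that violates (A.1). This proves the second part of the claim at $t+1$.

The map $\mathcal T_\tau$ is $c_0$-Lipschitz on each block, and moves each block by at most $\tau$. Let $F$ be the union of $s^*$ and the old and new supports. For large $D$,
$$\|\Delta_{t+1}\|\le c_0\|e_F\|+\|\mathcal T_{\tau_t}(\beta^*+\xi)-\beta^*\|\le(c_0\gamma D+c_0+2)\sqrt q\tau_t\le D\sqrt q\tau_{t+1}.$$
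This completes the induction.

After $O(\log n)$ steps, $\tau_t=\tau_\infty$. By (2.5) and Lemma 1(i), the threshold then leaves every active block of $\beta^*+\xi$ unchanged. Hence $\mathcal T_{\tau_\infty}(\beta^*+\xi)-\beta^*=\xi_{s^*}$, and
$$\|\Delta_{t+1}\|\le c_0\gamma\|\Delta_t\|+C\sqrt q\lambda.$$
After a further $O(\log n)$ steps, $\|\Delta_t\|\le C\sqrt q\lambda<\rho/4$. Since $\|\beta_j^*\|\ge3\rho/4$ for $j\in s^*$, all assertions follow. ∎

### A.3. Proof of Theorem 2

**Step 1: a candidate with the true support survives.** Let $\alpha^\dagger\in\mathcal A_0$ approximate $\alpha^*$ as in Step 1 of the procedure. Fix a stage $k$, condition on the earlier batches, and write $r=r_{k-1}\ge1$.

The rows of $\tilde Z_b$ and $\Phi_b$ belonging to observation $i$ are $\mathcal G_i$-measurable. By forward substitution, so is the entry $w_i$ of each weight vector. Because the Taylor coefficients are rounded, $\mathcal W_b(F)$ is indexed by a fixed set of size at most $n^{Cr}$. It is also symmetric under $w\mapsto-w$.

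The inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
$$\exp\Big[\theta\sum w_i\varepsilon_i-\frac{\theta^2}2\sum w_i^2\{\varepsilon_i^2+E(\varepsilon_i^2\mid\mathcal G_i)\}\Big]$$
is a supermartingale. The event $\mathcal E'=\{\max_i|\varepsilon_i|\le2\sigma\log n\}$ has probability at least $1-2/n$. Taking $\theta=c/\log^2n$ gives
$$\Pr(w^T\varepsilon-\|w\|^2/8>Cx\log^2n,\ \mathcal E')\le e^{-x}.$$

Apply this to weights assembled from $h\ge1$ bins with a common $F$. The number of choices is at most
$$(p+1)^{2r}d^hn^{Crh}\le\exp(2q\pi+C'rh\log^2n).$$
Take $x=2q\pi+(C'+1)rh\log^2n$ and sum over $h$. With probability tending to one, every choice satisfies
$$\sum_b(w_b^T\varepsilon_b-\|w_b\|^2/8)\le Cq\pi\log^2n+Crh\log^4n.$$
Replacing $\alpha^*$ by $\alpha^\dagger$ costs at most $\|w_b\|^2/8+C/n$ in each bin. Choosing the bins that contribute to (2.3) shows that $\alpha^\dagger$ passes the test.

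From now on, we work on $\mathcal E$ and assume that $\alpha^\dagger$ passes at every stage.

**Step 2: the induction hypothesis.** Put $\Psi_k=\prod_{h=0}^{k-1}\max(1,q\delta^h)$. The symbols $a_b$ denote nonnegative numbers with $\sum_ba_b\lesssim n\omega$. They may depend on the candidates and may change from line to line.

We prove two statements for each stage $k$ that is reached. First, for all $\alpha,\alpha'\in\mathcal A_k$ and $\Delta=\beta(\alpha)-\beta(\alpha')$,
$$Z_{kb}\Delta=G_{kb}\theta_b+f_b,\qquad\|\theta_b\|\lesssim1,\quad\|f_b\|^2\lesssim r_{k-1}+a_b.\tag{A.2}$$
Second,
$$\delta\|G_{kb}\|_F^2\lesssim\Psi_k,\qquad|S_k|\lesssim\Psi_k,\qquad r_k\lesssim q\delta^k.\tag{A.3}$$

Fix such a pair. Let $F=\{s(\alpha)\cup s(\alpha')\}\setminus S_{k-1}$, so that $|F|\le2r_{k-1}$. Since both candidates satisfy (2.3), every $w\in\mathcal W_b(F)$ obeys
$$w^T\{\mu_b(\alpha)-\mu_b(\alpha')\}\le\|w\|^2/2+2r_{k-1}\log^5n+a_b,\tag{A.4}$$
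where in fact $\sum_ba_b\le2q\pi\log^3n$.

For $k=1$, take $w=c_\mu Z_{1b}\Delta$. By (C3) and Lemma 1(ii), the left side of (A.4) is at least $\|w\|^2-C\sqrt q\|w\|$. This proves (A.2) with $G_{1b}=0$. It also gives
$$n\|\Delta_{[b]}\|^2\lesssim q(1+\pi)\quad\text{for all pairs in }\mathcal A_1.\tag{A.5}$$

**Step 3: proof of (A.2) for $k\ge2$.** By (C5), $\|P_b\|\le C$, and $\tilde Z_b$ annihilates vectors supported on $S_{k-1}$. Put $v_b=\tilde Z_b\Delta_F$. Then $\|v_b\|^2\le Cnq\le Cn^2$. We claim that
$$W_bZ_{kb}\Delta=v_b+\Phi_b\theta_b'+f_b',\qquad\mu_b(\alpha)-\mu_b(\alpha')=v_b+\Phi_b\theta_b''+f_b'',\tag{A.6}$$
where $\|\theta_b'\|+\|\theta_b''\|\lesssim1$ and $\|f_b'\|^2+\|f_b''\|^2\lesssim r_{k-1}+a_b$.

For the first identity, write $W_bZ_{kb}\Delta=v_b+P_bZ_{k-1,b}\Delta$ and apply (A.2) at stage $k-1$. Split the remainder there into two vectors, with squared norms $\lesssim r_{k-2}$ and $\lesssim a_b$. The first two blocks of $\Phi_b$ absorb everything except the image of the second vector.

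For the second identity, linearize $\mu$ at $\mathbf x_i^T\alpha^{(k-1)}(U_i)$. Two further terms arise.

The first is the polynomial approximation error. Each candidate has at most $r_{h-1}$ active variables in $S_h\setminus S_{h-1}$. By Lemma 1(i), the errors of the variables in $S_{k-1}$ therefore have the form $W_bE_b\vartheta$ with $\|\vartheta\|\le C$. By Lemma 1(ii), the remaining variables contribute squared norm at most $Cr_{k-1}$.

The second is the linearization error, which is zero if $\mu$ is affine. Otherwise, it is at most $Co_i^2$ for the candidate $\alpha$, where $o_i=\mathbf x_i^T(\alpha-\alpha^{(k-1)})(U_i)$. By (A.5), Lemma 1, and $\|\psi(u)\|^2\le Cd$, in each bin we have
$$\sum_io_i^2\lesssim q(1+\pi),\qquad\max_io_i^2\lesssim B_n^2q^2\lambda^2(1+\pi).$$
The sum of $o_i^4$ over all $d=n\lambda^2$ bins is thus $\lesssim n\omega$. The same holds for $\alpha'$, and (A.6) follows.

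Now take $w=(I+V_b/\tau)^{-1}v_b$ in (A.4). By Lemma 2(ii),
$$\frac{\|w\|^2}2+\frac{\|\Phi_b^Tw\|^2}{2\tau}\le\|\Phi_b^Tw\|\|\theta_b''\|+\|w\|\|f_b''\|+2r_{k-1}\log^5n+a_b.$$
Hence $\|w\|^2\lesssim\tau+r_{k-1}+a_b$, with $a_b$ independent of $\tau$. Lemma 2(iii) and the first identity in (A.6) now give (A.2).

The rank of $P_b$ is at most $(l+1)|S_{k-1}|$, and $\sum_iX_{ij}^2\le C_2/\lambda^2$ in each bin. Lemma 2(i) therefore gives
$$\|G_{kb}\|_F^2\lesssim\|\Phi_b\|_F^2\lesssim\|G_{k-1,b}\|_F^2+\sum_{h=1}^{k-1}r_{h-1}|S_h|.$$
Since $\delta r_{h-1}|S_h|\lesssim q\delta^h\Psi_h\le\Psi_{h+1}$, the first bound in (A.3) follows.

**Step 4: the size of the list.** Let $k\ge1$, and let $S$ be any set reached in Step 2c. Then $|S|\le m+q\le2m$, so $Q_b=Q_{kb}(S)$ has norm at most $(C_1n)^{-1/2}$.

Suppose that a candidate $\alpha$ contributed the new variables $N$ on the way to $S$. The vector $\Delta=\beta(\alpha)-\beta(\alpha^{(k)})$ is supported on $S$, so $\Delta_{[b]}=Q_bZ_{kb}\Delta$. Also, $\Delta_N=\beta(\alpha)_N$. By (A.2),
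$$\|\beta(\alpha)_N\|^2\lesssim\sum_b\|(Q_bG_{kb})_N\|_F^2+r_{k-1}\lambda^2+\omega,$$
where the subscript $N$ selects rows.

The implicit factor does not involve $L_k$. Choose $L_k$ to be at least twice this factor. Then (2.4) lets us absorb the last two terms into the left side. Since $\delta\to0$, every active block of $\beta(\alpha)$ has norm at least $\rho/2$. Therefore
$$|N|\rho^2\lesssim\sum_b\|(Q_bG_{kb})_N\|_F^2.$$
The sets $N$ are disjoint, so their total size is
$$\lesssim\frac1{n\rho^2}\sum_b\|G_{kb}\|_F^2\le\delta\max_b\|G_{kb}\|_F^2\lesssim\Psi_k.$$
Adding $|S_{k-1}|+q$ gives $|S|\lesssim\Psi_k$. For sufficiently large $L$, the list never exceeds $m$.

When the loop ends, no candidate satisfies (2.4). Hence
$$r_k\le4L_k(r_{k-1}\delta+\omega/\rho^2)\le4L_kr_{k-1}\delta+1/2.$$
Since $r_k$ is an integer, $r_k\le8L_kr_{k-1}\delta$. This completes the proof of (A.3).

Finally, $r_K\lesssim q\delta^K\le1/L$ forces $r_K=0$ for sufficiently large $L$. The procedure thus stops at a stage with $r_k=0$, where $s^*=s(\alpha^\dagger)\subset S_k$. ∎

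### A.4. Proof of Theorem 3

We construct one law $P$ for the data. For each of many supports, $P$ will be exactly a mixture of laws satisfying (2.1) with that support.

**Step 1: a tree of supports.** Put $\Lambda=\log n$ and
$$\sigma_s=\lambda\Lambda^{s-K-2}\quad(0\le s\le K),\qquad q_h=\lfloor q\Lambda^{-1}(\delta\Lambda^{-2K-6})^h\rfloor.$$
Let $J$ be the largest $h$ with $q_h\ge\Lambda^2$. The assumptions imply $\delta\le1$ and $q\delta\ge L^{1/K}$. Thus $1\le J<K$ for sufficiently large $L$, and $\Psi\lesssim\prod_{h\le J}q_h$.

Take a tree of depth $J$ in which each node at depth $h<J$ has $\lfloor q_h/16\rfloor$ children. Each node at depth $h$ owns $K+1$ *parts*, numbered $0,\dots,K$, of $q_h$ variables each. All parts are disjoint. For large $n$, the tree uses at most $\Psi\le\min(p,n^K)$ variables.

For a leaf $e$, let $s_e$ consist of the variables on its path from the root. Then $|s_e|\le q$. A list of size $m$ contains $s_e$ for at most $m/q_J$ leaves. Hence, under any law $P$, some leaf satisfies
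$$P(s_e\subset\hat s)\lesssim m/\Psi\le1/L.\tag{A.7}$$

**Step 2: the law $P$.** Every node $v$, part $s$, and bin $b$ has a state $(\bar\theta,\Sigma)$. Initially, this is $(\rho\mathbf1,\sigma_s^2I)$ at internal nodes and $(\rho\mathbf1,0)$ at leaves.

*Drawing part $s$* means generating, at each internal node and bin, independent vectors
$$\theta^c=\bar\theta+\xi^c,\qquad\xi^c\sim N(0,\Sigma),$$
one for each child $c$. The state is frozen afterward. Let $\Xi$ have columns $\xi^c$, and let $\tilde\Xi$ be its projection onto the orthogonal complement of $\bar\theta$. With $R=\tilde\Xi(\tilde\Xi^T\tilde\Xi)^{-1}$, we have
$$(\theta^c)^TRy=y_c\quad\text{for every vector }y.\tag{A.8}$$

The *class* $(h,s)$ is the union of the parts numbered $s$ at depth $h$. The variables outside the tree form one further class. Choose $l+1$ equally spaced design points in the middle third of each bin. In each batch, assign $n_0\asymp n/d$ observations to each pair of a class and a design point, with $U_i$ equal to that point. Leftover observations have $\mathbf x_i=0$ and standard normal responses.

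Part 0 is drawn before the first batch. In batch $k$, we first take the observations of the classes $(h,k)$, then draw part $k$, and then take the remaining observations.

Consider an observation of class $(h,s)$ in bin $b$. Let $s^\circ$ be the most recently drawn part, and note that $s^\circ\ne s$. Let $g$ have independent random signs on the class and zeros elsewhere. Write $g_v$ for its restriction to part $s$ of node $v$. Using the states and draws of part $s$ in bin $b$, define:

- $y_v=g_v^T\bar\theta_v$ for each node $v$ at depth $h$;
- $y_c=g_v^T\xi^c$ for each child $c$ of such a node, if part $s$ has already been drawn;
- $y_v=0$ in all other cases.

Let $Dg$ equal $-R(y_c)_c$ on part $s^\circ$ of each internal node, and zero elsewhere. Here $c$ runs over that node's children, and $R$ belongs to that node, part $s^\circ$, and bin $b$. The map $D$ is linear and is determined by the past. With a fresh $\eta_i\sim N(0,1)$, set
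$$\mathbf x_i=g+Dg,\qquad Y_i=y_{\rm root}+\eta_i.$$
If part $s$ has not been drawn, update its state in bin $b$ at every node $v$ of depth $h$:
$$\bar\theta\leftarrow\bar\theta+\Sigma g_v\eta_i,\qquad\Sigma\leftarrow\Sigma-\Sigma g_vg_v^T\Sigma.\tag{A.9}$$
Since $g_v^T\Sigma g_v\le q\sigma_K^2\le1/2$, the matrix $\Sigma$ stays positive semidefinite. For the class outside the tree, take $\mathbf x_i=g$ and $Y_i=\eta_i$.

We monitor the following bounds, at internal nodes of depth $h$ and parts $s$:
$$\|\bar\theta-\rho\mathbf1\|_\infty\le\lambda/\Lambda,\qquad\|\xi^c\|_\infty\le\lambda/\Lambda,\qquad\Sigma\succeq\sigma_s^2I/2,$$
$$\|\Xi\|\le2\sigma_s\sqrt{q_h},\qquad\|R\|\le\frac4{\sigma_s\sqrt{q_h}},\qquad\|\mathbf x_i\|_\infty\le1.\tag{A.10}$$
From the first violation onward, we set $\mathbf x_i=0$ and $Y_i=\eta_i$, and make no more updates. This includes replacing a violating $\mathbf x_i$. The scheduled draws continue.

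**Step 3: the design is regular.** We bound the probability that each condition in (A.10) is the first to fail.

Each coordinate of $\bar\theta$ is a martingale with conditionally Gaussian increments. By (A.9), their variances sum to at most $\sigma_s^2\le\lambda^2/\Lambda^4$. Thus the first two bounds fail in a given coordinate with probability at most $2e^{-\Lambda^2/2}$.

By the Sherman–Morrison formula, an update increases $\Sigma^{-1}$ by at most $2g_vg_v^T$. A state is updated at most $Cn/d$ times, and its dimension is at most $n/d$. The norm bound for matrices of independent signs gives $\|\sum g_vg_v^T\|\le C/\lambda^2$, except with probability $e^{-cn/d}$. This yields the third bound.

The singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ (Vershynin (2012)). Given the third bound, the bounds on $\Xi$ and $R$ therefore fail with probability at most $Ce^{-cq_h}\le Ce^{-c\Lambda^2}$.

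While these five bounds hold, $\|\bar\theta_v\|\le2\rho\sqrt{q_h}$. The map $D$ has outputs only at depths $h-1$ and $h$. At either depth, distinct nodes have disjoint inputs and outputs. Consequently,
$$\|D\|\le\frac{8\rho\sqrt{q_h}}{\sigma_0\sqrt{q_{h-1}}}+\frac{8\sigma_s}{\sigma_{s^\circ}}1\{s<s^\circ\}\le\frac C\Lambda,$$
where the first term is absent if $h=0$. By Hoeffding's inequality, a coordinate of $Dg$ exceeds one in absolute value with probability at most $2e^{-c\Lambda^2}$. The supports of $g$ and $Dg$ are disjoint, so this gives the last bound. There are polynomially many events, and so a violation has probability $o(n^{-2})$.

Next, fix a unit vector $a\in\mathbb R^p$. Given the past, $(g+Dg)^Ta$ is sub-Gaussian with bounded parameter and second moment $\|a_{\rm class}\|^2+O(1/\Lambda)$. For this calculation only, continue with $D=0$ after a violation. Sum the squares over all classes, at one design point in one batch. By the martingale Bernstein inequality, the sum is within $n_0/10$ of $n_0$, except with probability $2e^{-cn_0}$.

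The $2m$-sparse unit vectors have supportwise $1/4$-nets of total size $e^{Cm\log p}=e^{o(n_0)}$. Hence, with probability $1-o(n^{-2})$, there is no violation and
$$n_0\|a\|^2/2\le\sum_i(\mathbf x_i^Ta)^2\le2n_0\|a\|^2$$
for all $2m$-sparse $a$, at each design point in each batch. For a polynomial of degree $l$, the sum of squares at the design points of a bin is comparable to $d$ times its squared $L_2$ norm there. Thus $P(\mathcal E^c)=o(n^{-2})$ for suitable $C_1$ and $C_2$.

**Step 4: every leaf explains the data.** Fix a leaf $e$ with path $v_0,\dots,v_J$. Let $\vartheta$ collect the draws made at $v_h$ for the child $v_{h+1}$, over all $h<J$, parts, and bins. Write $\vartheta_{jb}$ for the entry of variable $j$ and bin $b$.

Take a smooth $\varphi$ supported in $(0,1)$, equal to one on $[1/3,2/3]$, and with integral zero. For variables of internal nodes on the path, define
$$\alpha_j^e(u)=\rho+\sum_b(\vartheta_{jb}-\rho)\varphi(du-b+1).$$
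Set $\alpha_j^e=\rho$ for the variables of the leaf, and $\alpha_j^e=0$ outside $s_e$. Each active function has integral $\rho$, and hence norm at least $\rho$. If there is no violation, the perturbations have Hölder norm $O(\lambda d^\upsilon/\Lambda)=o(1)$, so $\alpha^e\in\Theta$.

Given the full history of the construction, the undrawn blocks of $\vartheta$ are independent, with laws $N(\bar\theta,\Sigma)$ given by their current states. This follows by backward induction. A draw has exactly this law. An observation updates at most one undrawn block on the path, and averaging
$$N(\bar\theta+\Sigma g_v\eta_i,\ \Sigma-\Sigma g_vg_v^T\Sigma)$$
over $\eta_i$ returns $N(\bar\theta,\Sigma)$, whatever the value of $g$.

Let $\bar a$ be the conditional mean of $\alpha^e(U_i)$, given the history and $g$. Before a violation, the definition of the $y_v$ and (A.8) give
$$g^T\bar a=\sum_{h=0}^Jy_{v_h},\qquad(Dg)^T\bar a=-\sum_{h=1}^Jy_{v_h}.$$
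Thus $\mathbf x_i^T\bar a=y_{\rm root}$.

Put $\varepsilon_i=Y_i-\mathbf x_i^T\alpha^e(U_i)$. If the observation involves no undrawn block of $\vartheta$, then $\varepsilon_i=\eta_i$, which is conditionally independent of $\vartheta$. Otherwise, call that block $\theta$. Then $\varepsilon_i=\eta_i-g_v^T(\theta-\bar\theta)$. The pair $(\theta,\eta_i)$ is conditionally Gaussian with cross-covariance $\Sigma g_v$, and is independent of the other blocks. Hence
$$\varepsilon_i\mid(\text{history},g,\vartheta)\sim N(0,\ 1-g_v^T\Sigma g_v).$$
By the tower property, $P(\cdot\mid\vartheta)$ satisfies (2.1) and (C4) with coefficient $\alpha^e$, for almost every $\vartheta$.

Finally, choose $e$ as in (A.7), with $L$ large enough that $P(s_e\subset\hat s)\to0$. Then
$$E\big[1\{\alpha^e\notin\Theta\}+P(\mathcal E^c\mid\vartheta)+P(s_e\subset\hat s\mid\vartheta)\big]\to0.$$
For each $n$, choose a value of $\vartheta$ at which the bracket is at most its mean. The corresponding conditional laws satisfy (C1)–(C5), and their sure screening probability tends to zero. ∎

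### A.5. Proof of Corollary 1

We have
$$\log_q\Psi=\sum_{k\ge0}(1-k\nu)_+=\max_{k\ge0}\{k+1-\nu k(k+1)/2\}.$$
This is less than $t$ if $\nu>\nu^*(t)$, and greater than $t$ if $\nu<\nu^*(t)$. Taking $k=\lceil2t\rceil-1$ in the definition of $\nu^*$ gives $\nu^*(t)\ge1/k>1/K$.

If $\nu>\nu^*(t)$, either assumption on $p$ gives $\omega=O(q^{\nu^*(t)}\lambda^2)$. Hence (2.6) holds, and Theorem 2 applies. If $\nu$ is slightly less than $\nu^*(t)$, then $q\delta^K\le1$, $\rho\to0$, and $Lm\le\Psi\le n\le p$. Hence Theorem 3 applies. Decreasing $\nu$ further only enlarges the model class. ∎

## References

Cheng, M.-Y., Honda, T. and Zhang, J.-T. (2016). Forward variable selection for sparse ultra-high dimensional varying coefficient models. *J. Amer. Statist. Assoc.* **111**, 1209–1221.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *Proc. ICML*.

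Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B* **70**, 849–911.

Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse ultra-high-dimensional varying coefficient models. *J. Amer. Statist. Assoc.* **109**, 1270–1284.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statist. Sinica* **7**, 855–874.

Honda, T. and Lin, C.-T. (2021). Forward variable selection for sparse ultra-high-dimensional generalized varying coefficient models. *Jpn. J. Stat. Data Sci.* **4**, 151–179.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Ann. Statist.* **48**, 1959–1980.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. *Proc. NeurIPS*.

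Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. COLT*.

Li, D., Ke, Y. and Zhang, W. (2015). Model selection and structure specification in ultra-high dimensional generalised semi-varying coefficient models. *Ann. Statist.* **43**, 2676–2705.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Liu, J., Li, R. and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh-dimensional covariates. *J. Amer. Statist. Assoc.* **109**, 266–274.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

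Shen, Y., Zhang, Y. and Zhou, W.-X. (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* **42**, 2164–2201.

Xu, C. and Chen, J. (2014). The sparse MLE for ultrahigh-dimensional feature screening. *J. Amer. Statist. Assoc.* **109**, 1257–1269.

Yang, G., Yang, S. and Li, R. (2020). Feature screening in ultrahigh-dimensional generalized varying-coefficient models. *Statist. Sinica* **30**, 1049–1067.

Yousuf, K. (2018). Variable screening for high dimensional time series. *Electron. J. Stat.* **12**, 667–702.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.
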